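# On the Possible Minimizers of a Sum of Convex Functions over a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** When smooth strongly convex functions share a single variable, the minimizer of their sum stays close to their individual minimizers, however many summands there are. We determine when this remains true, agent by agent, on a network where each summand involves at most $r$ variables and each variable appears in at most $\Delta$ summands.

There is a phase transition at an explicit condition number, equal to $3+2\sqrt2$ for arbitrary graphs and to $19+6\sqrt{10}$ for graphs of degree three. For $m$ summands and bounded degree, the worst-case displacement of an agent is bounded below the threshold and of order $\log m$ at the threshold. Above it, the displacement is a power of $m$ whose exponent we identify. The same threshold decides whether the agents can approximate their variables in a number of rounds independent of the network. Whenever some algorithm can, Peaceman–Rachford splitting does.

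We also prove that a family of bounded-degree graphs avoids the transition if and only if it has subexponential growth, and we find the exact exponent for agents coupled by consensus penalties.

## I. Introduction

We study the optimization problem

$$\min_{x=(x_v)_{v\in V}}\ \sum_{e\in[m]}f_e(x_e),\qquad x_e:=(x_v)_{v\in S_e},\tag{1}$$

where each variable $x_v\in\mathbb R^n$ belongs to an agent and $f_e$ involves the agents in $S_e\subseteq V$. This is the general form of the consensus problem [5, Sec. 7.2] and the usual setting for message passing [6], [8]. Each $f_e$ is $L$-smooth and $\mu$-strongly convex, and we know only that its minimizer $a_e$ satisfies $\|a_e\|\le1$. Up to translation and scaling, this says that all local minimizers nearly agree with one assignment of the variables. We ask how far from that assignment the minimizer $x^\star$ of (1) can place a single agent. With $\kappa=L/\mu$, the answers involve

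$$K=\tfrac12\big(\sqrt\kappa+1/\sqrt\kappa\big),\qquad H=\tfrac12\big(\sqrt\kappa-1/\sqrt\kappa\big).$$

For one shared variable, Kuwaranancharoen and Sundaram [2] studied where the minimizer of a sum of two functions can lie. Hendrickx and Rabbat [3] proved $\|x^\star\|\le1+\sqrt\kappa$ for every $m$, as a step towards the stability of open multi-agent systems. Zamani, Glineur and Hendrickx [1] then described the set of possible minimizers exactly and obtained the tight bound $\|x^\star\|\le K$.

On a network, an energy argument bounds the variables in mean square, which leaves room for one of them to have order $\sqrt m$. Two mechanisms are known to prevent this. One is diagonal dominance [7], [8]. The other is exponential decay of sensitivity [9]–[11], provided the decay beats the growth of the graph. For pairwise summands on graphs of degree $\Delta$, the first is guaranteed only when $H<1$ and the second only when $K<\Delta/(\Delta-2)$. On the negative side, Andoni, Krauthgamer and Pogrow [12] constructed sparse well-conditioned linear systems whose coordinates cannot be approximated locally. To our knowledge, neither the boundary between the two behaviors nor the growth beyond it was known.

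In this paper we show that a bound independent of the network exists if and only if

$$H<H_c:=\frac{\Delta\sqrt{r-1}}{(r-1)(\Delta-1)-1}.\tag{2}$$

Our tool, set up in Section II, is the interpolation inequality of [1], split into one term for each variable of a summand. Section III gives the exact bound when the degree is unrestricted. Section IV contains the main result, which establishes (2) and determines the growth at and above the threshold.

Section V gives upper and lower bounds for each individual graph. Section VI shows that the set of possible minimizers also governs distributed algorithms. Finally, Section VII treats couplings that depend only on differences of variables.

## II. Preliminaries and Interpolation Conditions

### A. Notations and Definitions

We write $\mathcal F_{\mu,L}$ for the class of $L$-smooth $\mu$-strongly convex functions, with $0<\mu<L<\infty$. Multiplying all summands by one constant, we assume $\mu L=1$. Then $\mu=K-H$, $L=K+H$ and $K^2-H^2=1$.

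A *network* is a family of nonempty sets $(S_e)_{e\in[m]}$ covering $V$, with repetitions allowed. Its *rank* is $\max_e|S_e|$. The degree $d_v$ is the number of sets containing $v$, and the degree of the network is $\max_vd_v$.

A *possible minimizer* is the minimizer of (1) for some $f_e\in\mathcal F_{\mu,L}$ with $\|a_e\|\le1$. For a given network, $R_v(\kappa)$ is the supremum of $\|x_v^\star\|$ over all possible minimizers in all dimensions $n$.

### B. Interpolation Results

Define

$$Q(y,g)=2K\langle y,g\rangle-\|y\|^2-\|g\|^2,\qquad q(z)=Q(1,z)=(z-\mu)(L-z).$$

Expanding the squares gives three other forms of $Q$:

$$Q(y,g)=H^2\|y\|^2-\|g-Ky\|^2=H^2\|g\|^2-\|y-Kg\|^2=\tfrac{K-1}2\|y+g\|^2-\tfrac{K+1}2\|y-g\|^2.\tag{3}$$

The following lemma is derived in [1] from the interpolation theorem of [4].

**Lemma II.1** ([1, Lemma II.2]). *There is a function $f\in\mathcal F_{\mu,L}$ with minimizer $a$ and $\nabla f(x)=g$ if and only if $Q(x-a,g)\ge0$.*

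The function can be taken quadratic. Indeed, for $y=x-a$ we have $\|g-Ky\|\le H\|y\|$. Some multiple $B$ of a reflection therefore satisfies $By=g-Ky$ and $\|B\|\le H$, and $KI+B$ is a suitable Hessian.

By (3), the admissible minimizers $a$ form the ball with center $x-Kg$ and radius $H\|g\|$. The least norm of such an $a$ is the *defect*

$$\delta(x,g)=\max\{0,\ \|x-Kg\|-H\|g\|\}.$$

It is Lipschitz and positively homogeneous, and it vanishes exactly when $Q(x,g)\ge0$.

A family $g_e=(g_{e,v})_{v\in S_e}$, $e\in[m]$, is *balanced* if $\sum_{e:\,v\in S_e}g_{e,v}=0$ for every $v$.

**Proposition II.2.** *A point $x$ is a possible minimizer if and only if some balanced $g$ satisfies $\delta(x_e,g_e)\le1$ for all $e$. In that case it is obtained with quadratic summands. Consequently, for any $x$ and any balanced $g$, in any dimension,*

$$\|x_v\|\le R_v(\kappa)\max_e\delta(x_e,g_e).\tag{4}$$

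*Proof.* A point minimizes (1) exactly when the gradients $\nabla f_e(x_e)$ are balanced. Apply Lemma II.1 to each summand. Inequality (4) follows by scaling. ∎

We call a pair $(e,v)$ with $v\in S_e$ a *port*, and $\phi_{e,v}=Q(x_v,g_{e,v})$ its *power*. The powers at the ports of a summand add up to $Q(x_e,g_e)$. If $g_e=\nabla f_e(x_e)$, then (3) gives $Q(x_e,g_e)\ge-2H\|g_e\|\|a_e\|-\|a_e\|^2$. Since $\|g_e\|\le L(\|x_e\|+\|a_e\|)$ and $2HL=\kappa-1$, we get

$$\sum_{v\in S_e}\phi_{e,v}\ \ge\ -\kappa\|a_e\|\big(\|x_e\|+\|a_e\|\big).\tag{5}$$

## III. Minimizers on Networks of Arbitrary Degree

We begin with the case where only the rank is restricted. The formula below reduces to the bound of [1, Theorem V.1] when $r=1$.

**Theorem III.1.** *Let $r\ge2$. The supremum of $R_v(\kappa)$ over all networks of rank at most $r$ equals*

$$\frac{K}{1-H\sqrt{r-1}}$$

*if $H\sqrt{r-1}<1$, and is infinite otherwise.*

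*Proof.* Let $x$ be a possible minimizer with gradients $g_e$, and let $v$ attain $R=\max_u\|x_u\|>0$. As $g$ is balanced, some summand $e$ has $\langle g_{e,v},x_v\rangle\le0$.

Let $w$ be the unit vector in the space of $x_e$ whose $v$-block is $x_v/R$. We use the subscripts $\parallel$ and $\perp$ for components along $w$ and orthogonal to $w$. For $y=x_e-a_e$,

$$Ky_\parallel\le\langle Ky-g_e,w\rangle\le H\|y\|,$$

so $y_\parallel\le H\|y_\perp\|$. Writing $a=a_e$, this gives $R-a_\parallel\le H(\sqrt{r-1}\,R+\|a_\perp\|)$. The upper bound follows because $a_\parallel+H\|a_\perp\|\le\sqrt{1+H^2}=K$.

For the lower bound, let $\mathcal T(b,J)$ be the following tree of scalar variables. The root has height $J$. Each variable of height $h\ge1$ is the top of $b$ summands, and each of these contains $r-1$ new variables of height $h-1$. Set

$$\xi_0=0,\qquad \xi_h=K+H\sqrt{r-1}\,\xi_{h-1},\qquad \eta_h=K\xi_h+H/\sqrt{r-1}.$$

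For $y=(\xi_h,\xi_{h-1},\dots,\xi_{h-1})$ and $g=(0,\eta_{h-1},\dots,\eta_{h-1})$, substitution gives $\|y-Kg\|=K\xi_h$ and $H\|g\|=K\xi_h-1$. Hence $\delta(y,g)=1$.

Give each variable of height $h$ the value $\xi_h$. Use the gradients above, but replace their first entry by $-\eta_h/b$ when $h<J$. Attach to each leaf $b$ one-variable summands with gradient $-\eta_0/b$. The resulting family is balanced, and its largest defect tends to $1$ as $b\to\infty$. By (4), the supremum is at least $\xi_J$ for every $J$. Letting $J\to\infty$ completes the proof. ∎

For graphs, that is for $r=2$, the bound is finite exactly when $\kappa<3+2\sqrt2$.

## IV. Minimizers on Networks of Given Rank and Degree

Fix $r\ge2$ and $2\le\Delta\le\infty$, with $(r,\Delta)\ne(2,2)$. For $\Delta=\infty$, read (2) as $H_c=1/\sqrt{r-1}$. Let $R(m)$ be the largest value of $R_v(\kappa)$ over networks with at most $m$ summands, rank at most $r$ and degree at most $\Delta$.

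The growth of $R(m)$ is determined by what can happen at a single variable. A *pattern* consists of integers $k,j\ge1$ with $k+j\le\Delta$ and numbers $z_1,\dots,z_k\in(\mu,L)$. Its *gains* are

$$t_i=\frac{(r-1)\,q(z_i)}{|q(-\bar z)|},\qquad\text{where }\ \bar z=\frac{z_1+\dots+z_k}{j}.$$

For $s\ge1$, define

$$\Gamma(s)=\sup_{\text{patterns}}\ \frac{t_1^s+\dots+t_k^s}{(r-1)j}.$$

**Theorem IV.1.** *The following hold as $m\to\infty$, with constants depending on $\kappa$, $r$ and $\Delta$.*

*(i) If $H<H_c$, then $R(m)=O(1)$.*

*(ii) If $H=H_c$ and $\Delta<\infty$, then $R(m)=\Theta(\log m)$.*

*(iii) If $H>H_c$, the equation $\Gamma(s)=1$ has a unique solution $s^\star>1$, and*

$$R(m)=m^{1/(2s^\star)+o(1)}.$$

*The lower bounds hold already for quadratic functions of scalar variables.*

We first establish two lemmas and an upper bound. Let $t_{\max}$ be the supremum of all gains. Put $\gamma(s)=\Gamma(s)^{1/s}$ for finite $s$, and $\gamma(\infty)=t_{\max}$.

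**Lemma IV.2.** *The function $\Gamma$ is finite and convex, and $\Gamma(1)\le1-1/K$. Moreover, $t_{\max}-1$ has the same sign as $H-H_c$.*

*Proof.* We have $q(z)\le2(K-1)z$ and $j|q(-\bar z)|\ge2K\sum_iz_i$, which gives the bound on $\Gamma(1)$. All gains are at most $(r-1)H^2$, so $\Gamma(s)\le t_{\max}^{s-1}\Gamma(1)$ is finite. It is convex as a supremum of convex functions.

Let $b=\Delta-1$, with $1/b=0$ if $\Delta=\infty$. Since $\bar z\ge z_i/b$, the largest gains come from $k=1$ and $j$ as large as possible:

$$t_{\max}=\max_{z\in[\mu,L]}\frac{(r-1)q(z)}{|q(-z/b)|}.\tag{6}$$

The concave quadratic $(r-1)q(z)+q(-z/b)$ is maximal at some $z>0$, and this $z$ lies in $(\mu,L)$ whenever the maximum is nonnegative. Thus $t_{\max}-1$ has the sign of that maximum, which is

$$\frac{K^2(r-1-1/b)^2}{r-1+1/b^2}-r=\frac{H^2(r-1-1/b)^2-(r-1)(1+1/b)^2}{r-1+1/b^2}.$$

The last numerator has the sign of $H-H_c$. ∎

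Below, $\phi^+$ and $\phi^-$ are the positive and negative parts of a vector $\phi$.

**Lemma IV.3.** *Let $x,g_1,\dots,g_d\in\mathbb R^n$ with $d\le\Delta$ and $\sum_ig_i=0$. Put $\phi_i=Q(x,g_i)$. For $1\le s\le\infty$,*

$$\|\phi^-\|_s\ge d^{1/s}\|x\|^2,\qquad (r-1)^{1-1/s}\|\phi^+\|_s\le\gamma(s)\|\phi^-\|_s.$$

*Proof.* The mean of the $\phi_i$ is at most $-\|x\|^2$, which gives the first inequality.

For the second, suppose that the positive entries are $\phi_1,\dots,\phi_k$, with $k\ge1$. Then $x\ne0$. The numbers $z_i=\langle x,g_i\rangle/\|x\|^2$ sum to zero and satisfy $\phi_i\le\|x\|^2q(z_i)$. Hence $z_1,\dots,z_k$ lie in $(\mu,L)$ and form a pattern with $j=d-k\ge1$.

The remaining $z_i$ have mean $-\bar z$. By concavity of $q$, the remaining $\phi_i$ have mean at most $-P$, where $P=\|x\|^2|q(-\bar z)|$. Therefore $\|\phi^-\|_s\ge j^{1/s}P$, whereas $\phi_i\le Pt_i/(r-1)$ for $i\le k$. The claim follows from the definition of $\gamma$. ∎

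**Proposition IV.4.** *Let $1\le s\le\infty$ and $\gamma(s)<1$. On every network of rank at most $r$ and degree at most $\Delta$,*

$$\Big(\sum_vd_v\|x_v^\star\|^{2s}\Big)^{\frac1{2s}}\le\Big(1+\frac{\kappa\sqrt r}{1-\gamma(s)}\Big)\Big(\sum_e\|a_e\|^{2s}\Big)^{\frac1{2s}},$$

*where the two norms are read as $\max_v\|x_v^\star\|$ and $\max_e\|a_e\|$ when $s=\infty$.*

*Proof.* Call these norms $X$ and $A$, and let $-\varepsilon_e$ be the right-hand side of (5). A summand with a port of negative power has at most $r-1$ ports of positive power. So for every $e$,

$$\|\phi_e^-\|_s\le\|\phi_e^-\|_1\le(r-1)^{1-1/s}\|\phi_e^+\|_s+\varepsilon_e.$$

Take the $\ell_s$ norm over $e$. Then regroup the ports by variable and apply Lemma IV.3. For the vector $\phi$ of all powers, this yields

$$\|\phi^-\|_s\le\gamma(s)\|\phi^-\|_s+\|\varepsilon\|_s,\qquad \|\phi^-\|_s\ge X^2.$$

By the Cauchy–Schwarz inequality, $\|\varepsilon\|_s\le\kappa A(\sqrt r\,X+A)$. Hence $(1-\gamma(s))X^2\le\kappa\sqrt r\,A(X+A)$, which implies the result. ∎

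*Proof of Theorem IV.1.* For (i), we have $\gamma(\infty)<1$ by Lemma IV.2, and Proposition IV.4 applies.

For (ii), all gains are at most $1$, so $\Gamma(s)\le\Gamma(1)$ and $\gamma(s)\le1-1/(Ks)$. Proposition IV.4 with $s=\log m$ gives $R(m)=O(\log m)$.

Conversely, let $b=\Delta-1$ and take $z\in(\mu,L)$ with $(r-1)q(z)+q(-z/b)=0$. On the tree $\mathcal T(b,J)$, give each variable its height as its value. To a summand whose top has height $h$, assign the gradient

$$\big(-zh/b,\ z(h-1),\dots,z(h-1)\big).$$

Attach to the root a one-variable summand with gradient $zJ$, whose defect is zero. The gradients are balanced and the degree is $\Delta$. On each summand of the tree, the pair of values and gradients is within a constant of

$$h\cdot\big((1,\dots,1),\ (-z/b,z,\dots,z)\big),$$

at which $Q$ vanishes. All defects are therefore $O(1)$. The root has value $J$ and there are $\exp(O(J))$ summands, so (4) gives $R(m)=\Omega(\log m)$.

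For (iii), some gain exceeds $1$, so $\Gamma(s)\to\infty$. As $\Gamma$ is convex and $\Gamma(1)<1$, it crosses the level $1$ at a single point $s^\star$. Proposition IV.4 gives $R(m)=O(m^{1/(2s)})$ for each $s<s^\star$. It remains to prove $R(m)=\Omega(m^{1/(2s)})$ for each $s>s^\star$.

Fix such an $s$. Choose a pattern with $\sum_it_i^s>D$, where $D=(r-1)j$, and note that $\sum_it_i<D$. Take $\tau>1$ close enough to $1$ that the integers $h_i=\lfloor\log_\tau t_i\rfloor$ satisfy

$$\sum_i\tau^{sh_i}=(1+\eta)D\quad\text{with }\eta>0,\qquad \sum_i\tau^{h_i}<D.$$

The function $F(\ell)=\tau^{s\ell}-\tau^\ell$ then obeys $\sum_iF(\ell+h_i)\ge(1+\eta)DF(\ell)$. Let $C=1/(\eta F(1))$. Put $N_\ell=\lceil CF(\ell)\rceil$ for $\ell\ge1$ and $N_\ell=0$ for $\ell\le0$. Since $N_\ell\ge CF(\ell)$ for every integer $\ell$,

$$\sum_iN_{\ell+h_i}\ge(1+\eta)DCF(\ell)\ge DN_\ell\qquad(\ell\ge1).\tag{7}$$

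We now build the network from its ports. For $1\le\ell\le J+\max_i|h_i|$, create $N_\ell$ scalar variables of depth $\ell$, with value $x=\tau^{-\ell/2}$. Each has $k$ *outputs*, with gradients $z_1x,\dots,z_kx$, and $j$ *inputs*, each with gradient $-\bar zx$. These gradients sum to zero, and the degree is $k+j\le\Delta$.

An input at depth $\ell$ has power $-P_\ell$, where $P_\ell=\tau^{-\ell}|q(-\bar z)|$. We say that the $i$-th output of a variable of depth $\ell+h_i$ has *class* $\ell$. Its power is

$$\tau^{-\ell-h_i}q(z_i)=\tau^{-h_i}t_i\,\frac{P_\ell}{r-1}\ \ge\ \frac{P_\ell}{r-1}.$$

For $1\le\ell\le J$, group each input at depth $\ell$ with $r-1$ outputs of class $\ell$ to form a summand. By (7), there are enough outputs to use none twice. Each such summand has nonnegative total power, hence zero defect.

Make every remaining port a one-variable summand. The defect is zero for an output. It is $O(\tau^{-J/2})$ for an input, because all remaining inputs have depth greater than $J$.

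A summand might contain two ports of the same variable. To avoid this, take $r$ copies of all variables and summands, and attach the $i$-th port of copy $c$ of a summand to copy $c+i \pmod r$ of the corresponding variable. Degrees, balance and defects are unchanged.

The network has $O(\tau^{sJ})$ summands. By (4), a variable of depth $1$ has $R_v(\kappa)=\Omega(\tau^{J/2})$. Choosing the largest $J$ allowed by $m$ finishes the proof. ∎

For graphs of degree three, the threshold is $H=3$, that is, $\kappa=19+6\sqrt{10}\approx38$. Patterns with $j=1$ then have $\sum_it_i<1$ and play no role, so the exponent is $\frac12\log_2t_{\max}$, with $t_{\max}$ given by (6). For $\Delta=\infty$, the ratio $k/j$ is unrestricted and the supremum separates:

$$\Gamma(s)=(r-1)^{s-1}\ \frac{\max_{z\in[\mu,L]}\,q(z)^s/z}{\min_{z>0}\,|q(-z)|^s/z}.$$

In all cases the exponent tends to $1/2$ as $\kappa\to\infty$, as one sees by taking $k=1$ and $z_1=1$. The threshold is attained on regular trees, in analogy with Weitz's theorem for independent sets [13].

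## V. Bounds on a Given Graph

The networks above were designed for the purpose. We now show that any bounded-degree graph with exponential growth exhibits the same effect.

Let $G$ be a connected graph of degree at most $\Delta$, where $2\le\Delta<\infty$, with one summand per edge. Let $n_j$ be the number of vertices at distance $j$ from a vertex $o$. The upper bound below is a form of the known decay estimates [9], [10]. The new part is the lower bound.

**Theorem V.1.** *For every $\kappa$,*

$$R_o(\kappa)^2\le4\kappa^2\Delta\sum_{j\ge0}\exp(-j/K)\,n_j.$$

*If $K>2\sqrt\Delta$, then also*

$$R_o(\kappa)^2\ge\frac1{2\Delta}\max_{j\ge0}\Big(1-\frac{2\sqrt\Delta}K\Big)^jn_j.$$

*Proof.* Let $\theta=(2K-1)/(2K+1)\le\exp(-1/K)$ and $\omega_e=\theta^{\operatorname{dist}(o,e)}$. The weights of the edges at a vertex $v$ belong to a set $\{\omega,\theta\omega\}$. The harmonic mean $\bar\omega$ of these two numbers satisfies $|1-\bar\omega/\omega_e|=1/(2K)$. Using balance and then maximizing over each $g_{e,v}$, we obtain

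$$\sum_{e\ni v}\omega_e\phi_{e,v}=\sum_{e\ni v}\Big(2K(\omega_e-\bar\omega)\langle x_v,g_{e,v}\rangle-\omega_e\|g_{e,v}\|^2-\omega_e\|x_v\|^2\Big)\le-\tfrac34\sum_{e\ni v}\omega_e\|x_v\|^2.$$

Sum over $v$ and use (5), together with $\kappa(\|x_e\|+1)\le\frac14\|x_e\|^2+2\kappa^2$. This gives $\sum_e\omega_e\|x_e\|^2\le4\kappa^2\sum_e\omega_e$, and the upper bound follows.

For the lower bound, the choice $x_v\equiv1/\sqrt2$ and $g=0$ covers $j\le1$. Fix $j\ge2$ with $n_j>0$, and take a tree of shortest paths from $o$ whose leaves are the vertices at distance $j$. At the leaves and outside the tree, set all values and gradient blocks to zero.

Let $\psi(\sigma)=\sqrt{H^2+\sigma}-K$. This function is concave and increasing, with $\psi(0)=-\mu$ and $q(-\psi(\sigma))=-\sigma$. If $\sigma_1,\dots,\sigma_d\ge0$ have sum $S$, then

$$\psi(S)-(d-1)\mu\ \le\ \sum_i\psi(\sigma_i)\ \le\ \frac S{2H}.\tag{8}$$

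We assign numbers $P_u$ from the leaves upwards, starting with $P_u=2$ at each leaf. Let $S=\Delta+2K\sqrt\Delta+1$, so that $\psi(S)=\sqrt\Delta$. At an inner vertex $u\ne o$, let $\Pi_u$ be the sum of $P_c$ over its children, and set $x_u=\sqrt{\Pi_u/S}$. Choose the gradient blocks at $u$ as follows.

- On the edge to a child $c$, take $-\psi(SP_c/\Pi_u)\,x_u$. The power is $-P_c$.
- On an edge outside the tree, take $-\psi(0)\,x_u$. The power is $0$.
- On the edge to the parent, take the block $z_ux_u$ that restores balance, and let $P_u$ be its power.

The number $z_u$ is a sum as in (8), with $d\le\Delta-1$. Since $K>2\sqrt\Delta$, we have $5\Delta\le S\le2H^2$. Also $\mu\le1/K$. Therefore

$$0<\sqrt\Delta-(\Delta-2)\mu\le z_u\le K.$$

As $q$ increases up to $K$, we get $q(z_u)\ge2K\sqrt\Delta-2(\Delta-2)-\Delta-1\ge S-4\Delta$. Thus

$$P_u=\frac{q(z_u)}S\,\Pi_u\ge\Big(1-\frac{2\sqrt\Delta}K\Big)\Pi_u.$$

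At the root, use the first two rules with $S$ replaced by a number $S_o$ for which the blocks sum to zero. Such an $S_o\in(0,3\Delta]$ exists by continuity. The sum in (8) is negative at $S=0$, and it is nonnegative at $S=3\Delta$ because $|q(-(\Delta-1)\mu)|\le3\Delta$. It follows that

$$x_o^2\ge\frac2{3\Delta}\Big(1-\frac{2\sqrt\Delta}K\Big)^{j-1}n_j.$$

Every edge has total power zero, except for the tree edges ending at a leaf. On such an edge, with inner end $u$, the point $a_e=x_e-\mu g_e$ is admissible because $Q(\mu g_e,g_e)=0$. Its norm is at most $(1+\mu\sqrt\Delta)x_u\le\frac32\sqrt{2/5}<1$. By Proposition II.2, $x$ is a possible minimizer. ∎

**Corollary V.2.** *Take a family of connected graphs of bounded degree, and let $\bar n_j$ be the largest size of a sphere of radius $j$ in the family. The possible minimizers are uniformly bounded over the family for every $\kappa$ if and only if $\limsup_j\bar n_j^{1/j}\le1$.*

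*Proof.* If the condition holds, the series $\sum_j\exp(-j/K)\bar n_j$ converges for every $K$. If it fails, the lower bound of Theorem V.1 is unbounded over the family once $K$ is large. ∎

In particular, take bounded-degree graphs with $N$ vertices and diameter $O(\log N)$, such as expanders. Some sphere around $o$ has $\Omega(N/\log N)$ vertices. Hence, for large fixed $\kappa$ and $N\to\infty$, *every* vertex satisfies $R_o(\kappa)\ge N^{1/2-O(1/\sqrt\kappa)}$.

## VI. Bounds for Distributed Algorithms

Let $\mathcal R_e=2\operatorname{prox}_{f_e}-I$. In our normalization, Peaceman–Rachford splitting [14] with step size $1/\sqrt{\mu L}$ starts from $x^0=0$, $g^0=0$ and iterates

$$x_e^{k+1}-g_e^{k+1}=\mathcal R_e(x_e^k+g_e^k),\qquad g^{k+1}\text{ balanced}.\tag{9}$$

Thus $x_v^{k+1}$ is the average of the $v$-blocks of the right-hand sides, and each iteration takes one round of local communication.

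Applying Lemma II.1 to $f_e$ minus a linear function, and using (3), shows that $\mathcal R_e$ is Lipschitz with constant

$$\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

For balanced $g$ we have $\sum_e\|x_e+g_e\|^2=\sum_e\|x_e-g_e\|^2$. So (9) is a contraction and $x^k\to x^\star$, as in [15]. For an individual agent, that argument loses a factor $\sqrt m$.

The next theorem replaces this factor by $R_v$. The idea is that a whole trajectory, weighted exponentially in time as in [16], is itself a possible minimizer in a higher dimension.

**Theorem VI.1.** *Let $\kappa'>\kappa$, $\rho'=\rho(\kappa')$ and $\theta=\rho(\kappa)/\rho'$, and set $C=2/\big((1-\rho')\sqrt{1-\theta^2}\big)$. On every network,*

$$\|x_v^T-x_v^\star\|\le C\,R_v(\kappa')\,\theta^T.$$

*If the summands are replaced arbitrarily at each iteration by functions in $\mathcal F_{\mu,L}$ with minimizers in the unit ball, then $\|x_v^T\|\le C\,R_v(\kappa')$ for all $T$.*

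*Proof.* We claim that if $G$ is balanced and $\|X_e-G_e\|\le\rho'\|X_e+G_e\|+\sigma$ for all $e$, then

$$\|X_v\|\le\frac{\sigma}{1-\rho'}\,R_v(\kappa').\tag{10}$$

Indeed, write $X_e-G_e=M(X_e+G_e)+w$, where the matrix $M$ has norm at most $\rho'$ and $\|w\|\le\sigma$. For $a=(I-M)^{-1}w$ we have $X_e-a-G_e=M(X_e-a+G_e)$. By the last form in (3), $a$ is an admissible minimizer for the condition number $\kappa'$. Since $\|a\|\le\sigma/(1-\rho')$, (4) gives (10).

Now let $X=\big(\theta^{-k}(x^{k+1}-x^k)\big)_{0\le k\le N}$, regarded as having blocks in $\mathbb R^{n(N+1)}$. Define $G$ from the $g^k$ in the same way. The Lipschitz bound and $\|\mathcal R_e(0)\|\le2$ show that (10) applies with $\sigma=2$. Letting $N\to\infty$,

$$\sum_{k\ge0}\theta^{-2k}\|x_v^{k+1}-x_v^k\|^2\le\Big(\frac{2R_v(\kappa')}{1-\rho'}\Big)^2.$$

The first assertion follows by applying the Cauchy–Schwarz inequality to the increments with $k\ge T$.

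For changing summands, each $\mathcal R_e$ fixes a point of the unit ball, so $\|x_e^{k+1}-g_e^{k+1}\|\le\rho(\kappa)\|x_e^k+g_e^k\|+2$. Apply (10) to $X=(\theta^{T-k}x^k)_{1\le k\le T}$ and the corresponding $G$, with $\sigma=2/\sqrt{1-\theta^2}$. ∎

Conversely, a large $R_v$ obstructs every method. By a *$T$-round algorithm* we mean any rule whose output at $v$ depends only on the network and on the summands within $T$ hops of $v$. There are at most $(r\Delta)^T$ such summands. Message sizes and computation are unrestricted.

**Proposition VI.2.** *Every $T$-round algorithm has worst-case error at $v$ at least $R_v(\kappa)-\sqrt{\kappa(r\Delta)^T}$.*

*Proof.* Realize a possible minimizer with quadratic summands. For fixed Hessians, the minimizer is linear in the $a_e$. Write it as $x'+x''$, where $x'$ comes from the summands within $T$ hops and $x''$ from the others.

The map $(a_e)_e\mapsto(x_e)_e$ is an orthogonal projection for the inner product defined by the Hessians. Hence $\|x_v'\|^2\le\kappa(r\Delta)^T$. Reversing the signs of the distant $a_e$ changes the minimizer to $x'-x''$ but leaves the output at $v$ unchanged. On one of the two instances, the error is at least $\|x_v''\|$. ∎

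Combining these two results with Theorem IV.1 gives the following dichotomy.

**Corollary VI.3.** *Let $r$ and $\Delta<\infty$ be as in Section IV. If $H<H_c$, then (9) brings every agent within $\varepsilon$ of $x_v^\star$ in $O(1+\log(1/\varepsilon))$ rounds, uniformly over networks. If $H\ge H_c$, no algorithm with a bounded number of rounds has a bounded error. If $H>H_c$, reaching a fixed accuracy takes $\Theta(\log m)$ rounds in the worst case.*

Below the threshold, min-sum message passing started from zero messages also converges linearly, without the scaled diagonal dominance assumed in [8]. Its estimate after $T$ iterations is the root value of the minimizer on the computation tree of depth $T$. This tree obeys the same rank and degree bounds, and (9) produces the same $x_v^T$ on it as on the original network. Theorem VI.1, applied to both, bounds the error by $O(\theta^T)$.

## VII. Bounds When the Couplings Depend on Differences

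We finally turn to $N$ agents with private costs and disagreement penalties:

$$\min_x\ \sum_vf_v(x_v)+\sum_{u<v}c_{uv}\,f_{uv}(x_u-x_v).\tag{11}$$

All functions belong to $\mathcal F_{\mu,L}$, and the weights $c_{uv}\ge0$ are arbitrary. The $f_v$ have minimizers in the unit ball, and the $f_{uv}$ are minimized at $0$.

The case $f_{uv}=\frac12\|\cdot\|^2$ is the problem solved by decentralized gradient descent [3]. There, an agent of largest norm satisfies $\langle\nabla f_v(x_v^\star),x_v^\star\rangle\le0$. The argument of Theorem III.1 with $r=1$ then gives $\|x_v^\star\|\le K$ on every graph. For general penalties, no bound independent of $N$ survives, however close $\kappa$ is to $1$.

**Theorem VII.1.** *Let $\beta=\frac12(1-1/K)$. The minimizer of (11) satisfies*

$$\max_v\|x_v^\star\|\le\kappa N^\beta.$$

*For every $\kappa>1$ the exponent is optimal, even when $n=2$ and $f_v(x)=\frac12\|x-a_v\|^2$.*

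The upper bound uses the test function of $L^p$-dissipativity theory [17]. The example is a discrete relative of De Giorgi's unbounded solution of an elliptic system [18].

*Proof.* Let $p=1/\beta$ and $\Phi(x)=\|x\|^{p-2}x$. The Jacobian of $\Phi$ is symmetric, with eigenvalues between $\|x\|^{p-2}$ and $(p-1)\|x\|^{p-2}$. So for $y=x_u-x_v\neq0$, we have $\Phi(x_u)-\Phi(x_v)=My$ with $M$ positive definite of condition number at most $p-1$.

By Lemma II.1, the angle between $y$ and $\nabla f_{uv}(y)$ has cosine at least $1/K$. For the same reason, the angle between $y$ and $My$ has cosine at least $2\sqrt{p-1}/p=\sqrt{1-1/K^2}$. The two angles add up to at most $\pi/2$, and hence $\langle\nabla f_{uv}(y),My\rangle\ge0$.

Pairing the optimality condition at $v$ with $\Phi(x_v^\star)$ and summing gives

$$0\ge\sum_v\langle\nabla f_v(x_v^\star),\Phi(x_v^\star)\rangle\ge\mu\sum_v\|x_v^\star\|^p-L\sum_v\|x_v^\star\|^{p-1}.$$

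Hölder's inequality yields $\big(\sum_v\|x_v^\star\|^p\big)^{1/p}\le\kappa N^{1/p}$.

For the lower bound, identify $\mathbb R^2$ with $\mathbb C$. Put

$$\sigma=\sqrt\beta,\qquad d=\varepsilon\big(\sigma-\mathrm i\sqrt{1-\sigma^2}\big),\qquad\zeta=1-d.$$

Choose $\varepsilon>0$ small and such that $\arg\zeta=2\pi/k$ for an integer $k$. We have $Q(d,-\bar d)=2\varepsilon^2\big(K(1-2\beta)-1\big)=0$.

For $0\le\ell\le J$, ring $\ell$ consists of $k$ agents placed at $\frac13|\zeta|^{\ell-J}$ times the $k$-th roots of unity. Each has cost $\frac12|x|^2$. Join the agent at $x$ in ring $\ell<J$ to those at $\zeta x$ and $\bar\zeta x$, with weight $c_\ell$. By Lemma II.1, we can choose the two penalties so that their gradients at the differences $dx$ and $\bar dx$ are $-\bar dx$ and $-dx$.

These edges contribute $-Bc_\ell x$ to the gradient at an agent $x$ of ring $\ell$, and $Ac_\ell y$ at an agent $y$ of ring $\ell+1$, where

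$$B=2\varepsilon\sigma,\qquad A=2\operatorname{Re}(\bar d/\zeta)=\frac{2\varepsilon\sigma+2\varepsilon^2(1-2\sigma^2)}{|\zeta|^2}.$$

Define $c_{-1}=0$ and $Bc_\ell=1+Ac_{\ell-1}$ for $0\le\ell\le J$. The gradient then vanishes on all rings except the last, where it equals $Bc_Jx$.

To each agent $x$ of the last ring, attach $P=\lceil Bc_J\rceil$ new agents placed at $2x$. Use the penalty $\frac12|\cdot|^2$ with weight $c=Bc_J/P\le1$. Give each new agent the cost $\frac12|\cdot-(2+c)x|^2$, whose minimizer lies in the unit ball. All gradients now vanish, so this configuration is the minimizer.

There are $N=O((A/B)^J)$ agents, and ring $0$ has radius $\frac13|\zeta|^{-J}$. Since

$$A/B=1+\varepsilon/\sigma+O(\varepsilon^2),\qquad|\zeta|^{-1}=1+\varepsilon\sigma+O(\varepsilon^2),$$

the growth exponent $\log|\zeta|^{-1}/\log(A/B)$ tends to $\sigma^2=\beta$ as $\varepsilon\to0$. ∎

## VIII. Conclusions

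On a network, agreement among the local minimizers confines every agent exactly when the condition number is below the threshold (2). In that range, a standard splitting method converges at each agent independently of the network size, and it stays bounded when the summands change. Above the threshold, the exact minimizer can lie polynomially far from all local minimizers.

Two questions remain open. We have not determined the subpolynomial factor in Theorem IV.1(iii). For an individual graph, the two decay rates in Theorem V.1 differ by a factor of order $\sqrt\Delta$, so they locate its critical condition number only approximately.
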